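# How far beyond the data can a trend have a knot? The horizon of spline-based seasonal-trend decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where the knots of the trend can lie when a spatio-temporal field on the sphere is decomposed into a trend and a season by total-variation regularization, with separable operators, point samples and a quadratic loss. We suppose that the temporal trend operator is a finite Matérn product $\prod_k(\mathrm{Id}-\ell_k^2\partial_t^2)^{\gamma_k}$, with real $\gamma_k>0$ and $\sum_k\gamma_k>1/2$.

We prove that the largest possible distance $H$ from a trend knot to the observation window depends on this operator alone. With $\tau=2\sum_k\gamma_k\ell_k$ and $\sigma=(2\sum_k\gamma_k\ell_k^3)^{1/3}$, it satisfies $\tau-9\sigma\le H\le\tau+3\sigma$. Moreover, $H=\tau-c_*\sigma+o(\sigma)$ when $\max_k\ell_k/\sigma\to0$. The universal constant $c_*\in(0,1.02)$ is given by an extremal problem for entire functions.

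Consequently, the grid-based method converges for all data exactly when the grid extends at least $H$ beyond the window. The same law gives the last point at which an exponential sum with prescribed positive decay rates can attain its maximum.

## 1 Introduction

A forecaster holds thirty years of sea temperatures, ending last December. She separates them into a trend and a season with the method of [Gui22], in which each component is a spline and pays for the total variation of its innovations. When she lists the knots of the trend, one of them is dated next spring. Nothing has been measured at that date. Is the solver wrong? If not, how far into the future can such a knot be?

The solver may well be right. Under a penalty by a pure derivative, a knot outside the observation window contributes only a polynomial on the window. Polynomials are free, so that knot is never used. The operators of [Gui22] are invertible, so nothing is free, and the tail of a distant Green's function can be the cheapest explanation of the last samples.

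The question also concerns the algorithm. The convergence theorems of [Gui22] (Theorem 8.8 and its sequels) require the grid to fill a time interval containing the knots of a solution, and this interval is left undetermined. The representer theorems of [UFW17; AU21; Gui22; Fag25] bound the number of knots. We know of no result that locates them for these operators.

The closest earlier work is in approximation theory. For $P$ of degree at most $m$, the function $|P(t)|e^{-t}$ attains its maximum over $[0,\infty)$ in $[0,2m]$. This is the Laguerre case of the Mhaskar–Saff theorem [MS85; ST97], and it corresponds here to one Matérn factor of integer order.

For unequal rates $\lambda_k$, the zeros of the *orthogonal* exponential sums were studied in [BEZ94]. Stefánsson [Ste13] showed that they lie before $2\sum_k1/\lambda_k$, in our normalization. The limiting zero distribution of extremal Müntz polynomials is treated in [LS07], and a weighted $L^2$ range inequality in [Erd16]. Airy limits are classical for orthogonal polynomials. To our knowledge, the sup-norm law for arbitrary rates and fractional orders is new, as is its second-order constant even for equal rates.

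## 2 Contributions

Throughout, the temporal trend operator is a Matérn product (Definition 3.1). This class contains the examples of [Gui22, Example 8.16], read with the sign that makes them invertible.

First, we define a number $H$, the *horizon*, and prove that it is the exact bound on the distance from the trend knots to the window (Theorem 4.4). The spatial operators, the season, the period and the penalty weights have no influence on it.

Secondly, we prove
$$\tau-9\sigma\le H\le\tau+3\sigma$$
for every Matérn product (Theorem 5.3).

Thirdly, we identify the second-order term (Theorem 6.3):
$$\frac{H-\tau}{\sigma}\longrightarrow-c_*\qquad\text{as}\qquad\frac{\max_k\ell_k}{\sigma}\to0 .$$

Fourthly, we apply these results to a single Matérn factor, to the choice of a grid and to exponential sums. For a single factor, knots can leave the window exactly when $\gamma>1$.

# Part I. Theory of the horizon

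## 3 The problem and its certificates

We write $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}dt$, and $m(D)$ for the Fourier multiplier with symbol $m$. Measures, and functions of time, are real unless stated otherwise.

▶ **Definition 3.1.** A *Matérn product* is an operator
$$\mathrm L=\prod_k(\mathrm{Id}-\ell_k^2\partial_t^2)^{\gamma_k},$$
with finitely many distinct $\ell_k>0$, real $\gamma_k>0$ and $\sum_k\gamma_k>1/2$. We set
$$q(\omega)=\prod_k(1+\mathrm i\ell_k\omega)^{\gamma_k},\qquad \tau=2\sum_k\gamma_k\ell_k,\qquad\sigma=\Big(2\sum_k\gamma_k\ell_k^3\Big)^{1/3}.$$
The Green's function $\zeta\in C_0(\mathbb R)$ is given by $\hat\zeta=1/(q\bar q)$. It is even. ◀

Every real power of $q$ is the transform of a distribution supported in $[0,\infty)$, namely a convolution of gamma densities and their derivatives. It is also a multiplier of $\mathcal S$ and of $\mathcal S'$. Hence $q(D)^a$ preserves vanishing on a half-line $(-\infty,y)$, and $\bar q(D)^a$ preserves vanishing on $(y,\infty)$.

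Fix $\alpha,\beta,T>0$, continuous kernels $\psi^1\not\equiv0$ and $\psi^2$ on $\mathbb S^2\times\mathbb S^2$, and a continuous $T$-periodic function $\phi$. In [Gui22], $\psi^1,\psi^2,\phi$ are the other three Green's functions. Finite measures $\mu$ on $\mathbb S^2\times\mathbb R$ and $\nu$ on $\mathbb S^2\times\mathbb R/T\mathbb Z$ generate the trend and the season:
$$F(p,t)=\int\psi^1(p,p')\zeta(t-t')\,d\mu(p',t'),\qquad G(p,t)=\int\psi^2(p,p')\phi(t-t')\,d\nu(p',t').$$

An *instance* consists of stations $p_1,\dots,p_N$, times $x_1<\dots<x_M$ and data $\mathbf Y\in\mathbb R^{N\times M}$. With $\Phi(\mu,\nu)_{ij}=(F+G)(p_i,x_j)$, a *solution* is a minimizer of
$$\mathcal J(\mu,\nu)=\|\mathbf Y-\Phi(\mu,\nu)\|_2^2+\alpha\|\mu\|_{TV}+\beta\|\nu\|_{TV}.$$
Its *trend knots* are the points of $\operatorname{supp}\mu$.

▶ **Remark 3.2.** We recall the standard optimality conditions. The minimum is attained by weak* compactness, also when $\mu$ is restricted to a closed set. For a pair $(\mu,\nu)$, put $c=2(\mathbf Y-\Phi(\mu,\nu))$ and define the *certificates*
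$$\eta^{\rm tr}(p,t)=\sum_{i,j}c_{ij}\psi^1(p_i,p)\zeta(t-x_j),\qquad\eta^{\rm se}(p,t)=\sum_{i,j}c_{ij}\psi^2(p_i,p)\phi(x_j-t).$$
The pair is a solution if and only if
$$\|\eta^{\rm tr}\|_\infty\le\alpha,\quad\langle\mu,\eta^{\rm tr}\rangle=\alpha\|\mu\|_{TV},\quad\|\eta^{\rm se}\|_\infty\le\beta,\quad\langle\nu,\eta^{\rm se}\rangle=\beta\|\nu\|_{TV}.$$
In particular, $|\eta^{\rm tr}|=\alpha$ at every trend knot. All solutions share the same $c$, because the loss is strictly convex. ◀

## 4 The horizon and its properties

▶ **Definition 4.1.** Let $\mathcal C$ be the closed span in $C_0(\mathbb R)$ of the functions $\zeta(\cdot-x)$, $x\le0$. The *horizon* of $\mathrm L$ is
$$H=\sup\{t\in\mathbb R:\ |\eta(t)|=\|\eta\|_\infty=1\text{ for some }\eta\in\mathcal C\}.$$ ◀

Taking $\eta=\zeta/\zeta(0)$ shows that $H\ge0$. To describe $\mathcal C$, let $b$ be the all-pass filter $\hat b=\bar q/q$. The number $\tau$ is its group delay at frequency zero.

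▶ **Lemma 4.2.**

1. If $g$ vanishes on $(0,\infty)$ and $\hat g\in L^1$, then $b*g\in\mathcal C$. The functions $b*g$ with $g\in C_c^\infty(-\infty,0)$ are dense in $\mathcal C$.
2. If all $\gamma_k$ are integers, then $\mathcal C=\{\eta\in C_0(\mathbb R):\eta|_{[0,\infty)}\in V\}$, where $V=\operatorname{span}\{t^me^{-t/\ell_k}:0\le m<\gamma_k\}$. ◀

**Proof of Lemma 4.2:** For $g\in C_c^\infty(-\infty,0)$ we have $b*g=\zeta*\bar q(D)^2g$. Since $\bar q(D)^2g$ is a Schwartz function supported in $(-\infty,0]$, this lies in $\mathcal C$.

Any $g$ as in the statement is a limit of such test functions in the norm $\|\hat g\|_1$: translate to the left, mollify and truncate. This norm dominates $\|b*g\|_\infty$. Finally, for $x\le0$ we have $\zeta(\cdot-x)=b*g$ with $\hat g=e^{-\mathrm i\omega x}\bar q^{-2}\in L^1$, and this $g$ vanishes on $(0,\infty)$. This proves point 1.

In the integer case, partial fractions give $\zeta|_{[0,\infty)}\in V$. The space $V$ is finite-dimensional and translation invariant, which gives one inclusion. Conversely, let $\eta\in C_0(\mathbb R)$ with $\eta|_{[0,\infty)}\in V$. It is a uniform limit of smooth functions $\eta_n$ that equal $\eta$ on $[0,\infty)$ and vanish near $-\infty$. Each $\mathrm L\eta_n$ is smooth with compact support in $(-\infty,0]$, so $\eta_n=\zeta*\mathrm L\eta_n\in\mathcal C$. ■

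A certificate can have several maxima. The next lemma removes the early ones.

▶ **Lemma 4.3.** If $0\le R<H$, then some finite combination $\eta$ of the $\zeta(\cdot-x)$, $x\le0$, satisfies $\sup_{t\le R}|\eta(t)|<\|\eta\|_\infty$. ◀

**Proof of Lemma 4.3:** Choose $\eta_0\in\mathcal C$, $t_0$ and $y>0$ with $\eta_0(t_0)=\|\eta_0\|_\infty=1$ and $R+y<t_0$. The set $Z=\{|\eta_0|=1\}$ is compact.

**Step I: a measure $\mu$ on $Z$ with $\zeta*\mu=0$ on $(-\infty,y]$ is zero.** Put
$$v=\bar q(D)^{-1}\mu=q(D)(\zeta*\mu).$$
By the first expression, $v$ vanishes to the right of $Z$. By the second, it vanishes on $(-\infty,y)$. Hence $\hat v$ and $\hat\mu$ are entire, and on $\mathbb R$
$$\hat\mu(\omega)=\hat v(\omega)\prod_k(1-\mathrm i\ell_k\omega)^{\gamma_k}.$$
If some $\gamma_k$ is not an integer, the product has a branch point. This forces $\hat v=0$, so $\mu=0$.

If all $\gamma_k$ are integers, then $\mu=\bar q(D)v$ is supported in $Z\cap[y,\infty)$. It annihilates $V$, since $\hat\mu$ vanishes to order $\gamma_k$ at $-\mathrm i/\ell_k$. The points of $Z\cap[y,\infty)$ are zeros of $\eta_0'$, which is a nonzero element of $V$ on $(0,\infty)$. A nonzero element of $V$ has fewer than $\dim V$ real zeros. So there are fewer than $\dim V$ such points, and $V$ interpolates arbitrary values at them. Again $\mu=0$.

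**Step II: perturbation.** By Step I and Hahn–Banach, the finite combinations of $\zeta(\cdot-x)$, $x\le y$, are dense in $C(Z)$. Choose one, $\eta_1$, with $\eta_1(t_0)>0$ and $\eta_0\eta_1<0$ on $Z\cap(-\infty,R+y]$. For small $\varepsilon>0$,
$$\sup_{t\le R+y}|\eta_0+\varepsilon\eta_1|<1<(\eta_0+\varepsilon\eta_1)(t_0).$$
Translate this function to the left by $y$ and approximate it uniformly by a finite combination. ■

▶ **Theorem 4.4.** Let $\mathrm L$ be a Matérn product, and let $\alpha,\beta,T,\psi^1,\psi^2,\phi$ be as in Section 3.

1. In every instance, every solution has all its trend knots in $\mathbb S^2\times[x_1-H,x_M+H]$.
2. If $0\le R<H$, there is an instance in which every solution has a nonzero trend, all of whose knots are later than $x_M+R$. ◀

**Proof of Theorem 4.4:** Let $(p,t)$ be a trend knot. The function $s\mapsto\eta^{\rm tr}(p,x_M+s)$ belongs to $\mathcal C$ and attains its norm $\alpha$ at $s=t-x_M$. Hence $t\le x_M+H$. Since $\zeta$ is even, the same argument gives $t\ge x_1-H$.

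For point 2, take $\eta$ from Lemma 4.3 and set
$$\tilde\eta=\eta-\frac1n\sum_{m=1}^n\eta(\cdot+mT)=\sum_jc_j\zeta(\cdot-x_j),\qquad x_j\le0 .$$
Since $\eta\in C_0(\mathbb R)$, the average tends to zero uniformly. For large $n$, the function $|\tilde\eta|$ therefore attains its maximum only after $R$.

Use the times $x_j$ and one station $p_1$ with $\psi^1(p_1,\cdot)\not\equiv0$. The coefficients $c_j$ sum to zero in each class modulo $T$, so they generate the certificate $\eta^{\rm se}=0$. Rescale $c$ so that $\eta^{\rm tr}=\psi^1(p_1,\cdot)\otimes\tilde\eta$ has norm $\alpha$. Let $\mu^\star$ be a signed unit Dirac mass with $\langle\mu^\star,\eta^{\rm tr}\rangle=\alpha$, and put $\mathbf Y=\Phi(\mu^\star,0)+c/2$.

By Remark 3.2, $(\mu^\star,0)$ is a solution, and every solution $(\mu,\nu)$ has these same certificates. Hence $\nu=0$, and all trend knots are later than $R\ge x_M+R$. Finally,
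$$\alpha\|\mu\|_{TV}=\langle c,\Phi(\mu,0)\rangle=\langle c,\Phi(\mu^\star,0)\rangle=\alpha,$$
so $\mu\ne0$. ■

## 5 The horizon is a delay

A dilation of time multiplies $H,\tau,\sigma$ and the $\ell_k$ by the same factor. **In the proofs and lemmas of Sections 5 and 6 we therefore take $\sigma=1$.**

We remove the delay by setting $K=b(\cdot+\tau)$ and $\mathcal C^\tau=\{\eta(\cdot+\tau):\eta\in\mathcal C\}$. Then $\hat K=e^{\mathrm i\vartheta}$, where
$$\vartheta(\omega)=2\sum_k\gamma_k(\ell_k\omega-\arctan\ell_k\omega)=2\sum_k\gamma_k\int_0^{\ell_k\omega}\frac{w^2\,dw}{1+w^2}.$$
On the real line, $0\le\vartheta'(\omega)\le\omega^2$. Recall that the Airy function satisfies $\widehat{\mathrm{Ai}}=e^{\mathrm i\omega^3/3}$.

Contour integrals of Blaschke products are a classical tool for exponential sums; see [New76; BEZ94]. The next lemma uses one on a fixed ray.

▶ **Lemma 5.1.** The distribution $K$ is smooth on $(-\tau,\infty)$, and
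$$|K^{(m)}(x)|\le\frac{(m+3)!}{3\pi}\Big(\frac{\sqrt2}{x}\Big)^{m+4}\qquad(x>0,\ m\ge0).\tag{5.1}$$
If $\varepsilon=\max_k\ell_k\to0$, then $\tau\to\infty$ and $\vartheta(\omega)\to\omega^3/3$. Moreover, $K^{(m)}\to\mathrm{Ai}^{(m)}$ uniformly on each half-line $[-X,\infty)$. ◀

**Proof of Lemma 5.1:** The function $\arctan$ is analytic and bounded in the sector $0\le\arg\omega\le\pi/4$. Hence so is $e^{\mathrm i\vartheta(\omega)-\mathrm i\tau\omega}$. After pairing with a test function supported in $(-\tau,\infty)$, we may rotate the Fourier integral to the ray $\Lambda=\{re^{\mathrm i\pi/4}:r\ge0\}$. This gives
$$K(x)=\frac1\pi\operatorname{Re}\int_\Lambda e^{\mathrm i\vartheta(\omega)+\mathrm i\omega x}\,d\omega\qquad(x>-\tau),\tag{5.2}$$
which is smooth in $x$.

On $\Lambda$ we have $|1+w^2|\ge1$, so $|\vartheta|\le r^3/3$. With $\rho_k=\ell_kr$, we also have
$$\frac{d}{dr}\operatorname{Im}\vartheta=\sqrt2\sum_k\gamma_k\ell_k\frac{\rho_k^2(1+\rho_k^2)}{1+\rho_k^4}\ge\sqrt2\sum_k\gamma_k\ell_k\min(\rho_k^2,1)\ge\frac{\min(r^2,\varepsilon^{-2})}{\sqrt2}.\tag{5.3}$$
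In particular, $\operatorname{Im}\vartheta\ge0$, so $|e^{\mathrm i\vartheta}-1|\le r^3/3$.

For $x>0$, the integral $\int_\Lambda e^{\mathrm i\omega x}d\omega=\mathrm i/x$ has zero real part. We may thus replace $e^{\mathrm i\vartheta}$ by $e^{\mathrm i\vartheta}-1$ in (5.2). Differentiating gives
$$|K^{(m)}(x)|\le\frac1{3\pi}\int_0^\infty r^{m+3}e^{-rx/\sqrt2}\,dr,$$
which is (5.1).

Finally, $\tau\ge\varepsilon^{-2}$, and $|\vartheta-\omega^3/3|\le\varepsilon^2|\omega|^5/5$ on $\mathbb R\cup\Lambda$. If $\varepsilon^{-2}\ge X+1$ and $x\ge-X$, then (5.3) bounds the integrand of (5.2) by $C_Xe^{-r/\sqrt2}$. Dominated convergence gives the last claim, since $\mathrm{Ai}$ has the representation (5.2) with $\vartheta=\omega^3/3$. ■

We write $\|u\|_\sharp=\|u\|_2+\|tu\|_2+\|u''\|_2$.

▶ **Lemma 5.2.** Let $u$ be real or complex with $\|u\|_\sharp<\infty$, and let $v=K*u$ or $v=\mathrm{Ai}*u$. Then
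$$\|v\|_2=\|u\|_2,\qquad\|tv\|_2\le\|tu\|_2+\|u''\|_2,\qquad\|v\|_1^2\le2\pi\|v\|_2\|tv\|_2.\tag{5.4}$$
If moreover $x>-\tau$, $u$ is real and $u(t)=K(x-t)$ for $t\le0$, then
$$f(x)=\int(K*u)(t)\,f(t)\,dt\qquad\text{for all }f\in\mathcal C^\tau.\tag{5.5}$$ ◀

**Proof of Lemma 5.2:** The first two estimates follow from Plancherel's theorem, $|e^{\mathrm i\vartheta}|=1$ and $|\vartheta'|\le\omega^2$. The third is Carlson's inequality, valid for any function: apply Cauchy–Schwarz with the weight $a^2+t^2$ and optimize in $a$.

For $f=K*g$ with $g\in C_c^\infty(-\infty,0)$, Plancherel's theorem gives
$$f(x)=\int ug=\int(K*u)(K*g).$$
These $f$ are dense in $\mathcal C^\tau$ by Lemma 4.2, and $K*u\in L^1$. ■

▶ **Theorem 5.3.** Every Matérn product satisfies $\tau-9\sigma\le H\le\tau+3\sigma$. ◀

**Proof of Theorem 5.3:**

**Step I: the upper bound.** Let $x\ge3$. Define $u(t)=K(x-t)$ for $t\le0$, and $u(t)=3u(-t)-2u(-2t)$ for $t>0$. This function is $C^1$ at $0$.

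By (5.1), the $L^2(-\infty,0)$ norms of $u$, $tu$ and $u''$ are at most
$$\frac{8}{\pi\sqrt7}\,x^{-7/2},\qquad\frac{8}{\pi\sqrt{105}}\,x^{-5/2},\qquad\frac{320}{\pi\sqrt{11}}\,x^{-11/2}.$$
Their $L^2(0,\infty)$ norms are larger by factors of at most $3+\sqrt2$, $3+1/\sqrt2$ and $3+4\sqrt2$. So their norms on $\mathbb R$ are larger by factors of at most $5$, $4$ and $9$. Therefore
$$\|u\|_2\le5x^{-7/2},\qquad\|tu\|_2\le x^{-5/2},\qquad\|u''\|_2\le280\,x^{-11/2}.$$
By Lemma 5.2, every $f\in\mathcal C^\tau$ satisfies
$$|f(x)|^2\le10\pi\,(x^{-6}+280x^{-9})\,\|f\|_\infty^2\le\tfrac12\|f\|_\infty^2 .$$
Hence $H\le\tau+3$.

**Step II: the lower bound.** Let $g(t)=t^4e^t$ for $t\le0$, and $g(t)=0$ otherwise. Then $|\hat g|=24(1+\omega^2)^{-5/2}$, so $f=K*g\in\mathcal C^\tau$. Moreover,
$$\|f-g\|_\infty\le\frac1{2\pi}\int\frac{|\omega|^3}{3}\,|\hat g(\omega)|\,d\omega=\frac{16}{3\pi}<1.7 .$$
We have $g(-4)>4.68$, while $0\le g<0.82$ on $(-\infty,-9]$. Thus $f(-4)>2.98$, while $|f|<2.52$ on $(-\infty,-9]$. So $|f|$ attains its maximum after $-9$, and $H\ge\tau-9$. ■

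## 6 Asymptotic analysis of the horizon

### 6.1 A warm-up: the limiting extremal problem

Let $W(z)=\exp(-\frac23\operatorname{Re}z^{3/2})$, with the principal branch. This function is continuous on $\mathbb C$ and equals $1$ on $(-\infty,0]$. For real $s$,
$$\partial_s\log W(z+s)=-\operatorname{Re}\sqrt{z+s}\le0,\qquad|\operatorname{Re}\sqrt{z+s}-\operatorname{Re}\sqrt z|\le\sqrt{|s|}.\tag{6.1}$$
Consequently, for each real $y$,
$$W(z+y)\le C_y\,e^{-y\operatorname{Re}\sqrt z}\,W(z).\tag{6.2}$$

With $\kappa=e^{2\pi\mathrm i/3}$, we use the following standard facts [DLMF, §§9.2, 9.7], valid on $\mathbb C$:
$$\mathrm{Ai}(z)+\kappa\,\mathrm{Ai}(\kappa z)+\bar\kappa\,\mathrm{Ai}(\bar\kappa z)=0,$$
$$|\mathrm{Ai}(z)|\le CW(z),\qquad|\mathrm{Ai}'(z)|+|\mathrm{Ai}''(z)|\le C(1+|z|)W(z).$$

We also use the Phragmén–Lindelöf theorem for functions of zero exponential type in a half-plane. Applied to $f(w^2)e^{2w^3/3}$ on $\operatorname{Re}w\ge0$, it gives:

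**(PL)** *If $f$ is entire, $|f|\le1$ on $(-\infty,0]$, and $|f(z)|\le C_\delta e^{\delta|z|^{1/2}}W(z)$ for every $\delta>0$, then $|f|\le W$ on $\mathbb C$.*

▶ **Definition 6.1.** Let $\mathcal E$ be the set of entire functions $f$, real on $\mathbb R$, with $|f|\le W$ on $\mathbb C$. We define
$$c_*=-\max\{x\in\mathbb R:\ f(x)=1\text{ for some }f\in\mathcal E\}.$$ ◀

▶ **Lemma 6.2.** The maximum exists, and $0<c_*<1.02$. ◀

**Proof of Lemma 6.2:** The set in the definition is closed by Montel's theorem. It lies in $(-\infty,0]$ because $W<1$ on $(0,\infty)$.

By (PL), $\mathrm{Ai}/\max_{\mathbb R}|\mathrm{Ai}|$ belongs to $\mathcal E$. It equals $1$ at the first zero $-1.0187\ldots$ of $\mathrm{Ai}'$.

Finally, suppose that $f\in\mathcal E$ and $f(0)=1$. Then $0$ is a maximum of $f$ on $\mathbb R$, so $f(x)=1+O(x^2)$. This contradicts $f(x)\le e^{-2x^{3/2}/3}$ for small $x>0$. ■

### 6.2 The second-order term

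▶ **Theorem 6.3.** Along any sequence of Matérn products with $\max_k\ell_k/\sigma\to0$,
$$H=\tau-c_*\sigma+o(\sigma).$$ ◀

**Proof of Theorem 6.3:** We index the objects of the sequence by $n$.

**Step I: a limit of certificates lies in $\mathcal E$.** Choose $f_n\in\mathcal C_n^\tau$ and $\xi_n\ge H_n-\tau_n-1/n$ with $f_n(\xi_n)=\|f_n\|_\infty=1$. The $\xi_n$ are bounded by Theorem 5.3. After passing to a subsequence,
$$\xi_n\to\xi=\limsup_n(H_n-\tau_n),\qquad f_n\to f\ \text{ weak* in }L^\infty .$$

Fix $\delta>0$ and a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta,\infty)$. For $z\in\mathbb C$, put
$$u_z=\chi\,\mathrm{Ai}(z-\cdot),\qquad v_z=\mathrm{Ai}*u_z .$$

Let $y_n\to y$ be any convergent real sequence. For large $n$, put $u_n=\chi K_n(y_n-\cdot)$. By Lemma 5.1, $\|u_n\|_\sharp$ is bounded and $u_n\to u_y$ in $L^2$. The multipliers $\hat K_n$ are unimodular and converge pointwise to $\widehat{\mathrm{Ai}}$, so $K_n*u_n\to v_y$ in $L^2$.

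By (5.4), the norms $\|t(K_n*u_n-v_y)\|_2$ are bounded. Carlson's inequality then upgrades the convergence to $L^1$. Now (5.5) gives
$$f_n(y_n)\longrightarrow\int v_y\,f .$$

The map $z\mapsto u_z$ is holomorphic for the norm $\|\cdot\|_\sharp$, so $z\mapsto\int v_zf$ is entire. On $\mathbb R$ it is the pointwise limit of the $f_n$. Hence it does not depend on $\delta$, and it equals $f$ almost everywhere. We keep the name $f$ for it. It is real on $\mathbb R$, bounded there by $1$, and $f(\xi)=1$.

It remains to bound its growth. We have $\operatorname{Re}\sqrt{z+s}\ge1$ for $s\ge|z|+1$. So (6.1) gives, for $t\le\delta$,
$$W(z-t)\le W(z-\delta)\min(1,e^{|z|+1+t}).$$
Combining this with (5.4), the Airy bounds and (6.2), we obtain
$$|f(z)|\le\|v_z\|_1\le C\|u_z\|_\sharp\le C_\delta(1+|z|)^3W(z-\delta)\le C'_\delta\,e^{2\delta|z|^{1/2}}W(z).$$
By (PL), $f\in\mathcal E$. Therefore $\xi\le-c_*$.

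**Step II: an element of $\mathcal E$ produces certificates.** Take $f\in\mathcal E$ with $f(-c_*)=1$. Then $f'(-c_*)=0$. Fix $y>0$, put $a=-c_*-y$, and define the entire function
$$h(z)=f(z+y)\,S(z-a),\qquad S(z)=\left(\frac{\sinh(y\sqrt z/4)}{y\sqrt z/4}\right)^{4}.$$
We have $0\le S\le1$ on $(-\infty,0]$, $S(0)=1$ and $S'(0)>0$. Hence $|h|\le1$ on $(-\infty,a]$, $h(a)=1$ and $h'(a)>0$. In particular,
$$\sup_{x\le a}|h(x)|<\sup_{x\in\mathbb R}|h(x)|.\tag{6.3}$$

Since $|S(z)|\le C(1+|z|)^{-2}e^{y\operatorname{Re}\sqrt z}$, the estimates (6.1) and (6.2) give
$$|h(z)|\le C(1+|z|)^{-2}W(z).\tag{6.4}$$
The function $W$ is uniformly bounded on the discs of radius $(1+|x|)^{-1/2}$ centred at real points $x$. Cauchy's estimate thus yields $h'(x)=O(|x|^{-3/2})$. So $h\in L^1$ and $h,h'\in L^2$, whence $\hat h\in L^1$.

Define $g(t)=\int h(x)\mathrm{Ai}(x-t)\,dx$, so that $\hat g=e^{-\mathrm i\omega^3/3}\hat h\in L^1$. We claim that $g(t)=0$ for $t\ge0$.

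For $\operatorname{Im}z\ge0$ we have $W(\bar\kappa z)=1/W(z)$. For $t\ge0$, it follows that
$$|\mathrm{Ai}(\bar\kappa(z-t))|\le\frac{C}{W(z-t)}\le\frac C{W(z)} .$$
By (6.4), the entire function $h(z)\mathrm{Ai}(\bar\kappa(z-t))$ is $O(|z|^{-2})$ in the closed upper half-plane. Its integral over $\mathbb R$ therefore vanishes. Since $\mathrm{Ai}(x)=-2\operatorname{Re}(\bar\kappa\,\mathrm{Ai}(\bar\kappa x))$ for real $x$, the claim follows.

By Lemma 4.2, $K_n*g\in\mathcal C^\tau_n$. By dominated convergence of the Fourier transforms, $K_n*g\to h$ uniformly. By (6.3), $|K_n*g|$ attains its maximum after $a$ when $n$ is large. Hence
$$\liminf_n(H_n-\tau_n)\ge-c_*-y,$$
and we let $y\to0$. ■

# Part II. Applications of the horizon

## 7 A single Matérn factor

▶ **Theorem 7.1.** Let $\mathrm L=(\mathrm{Id}-\ell^2\partial_t^2)^\gamma$.

1. If $1/2<\gamma\le1$, then $H=0$.
2. If $\gamma>1$, then $(\gamma-1)\ell\le H\le\big(2\gamma-2+\tfrac2\pi|\sin\pi\gamma|\big)\ell<2\gamma\ell$.
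3. As $\gamma\to\infty$, $H/\ell=2\gamma-c_*(2\gamma)^{1/3}+o(\gamma^{1/3})$. ◀

For integer $\gamma$, the upper bound in point 2 is the Mhaskar–Saff bound. We adapt the classical conformal-map proof to the extra branch cut created by a fractional order.

**Proof of Theorem 7.1:** Take $\ell=1$. Point 3 is a case of Theorem 6.3.

**Step I: $\gamma\le1$.** Suppose that $H>0$. By Lemmas 4.2 and 4.3, some $\eta=b*g$ with $g\in C_c^\infty(-\infty,0)$ satisfies $\eta(t)=\|\eta\|_\infty>0$ at a point $t>0$. There, $q(D)\eta=\bar q(D)g$ vanishes.

But for $\gamma=1$ we have $q(D)\eta(t)=\eta(t)+\eta'(t)>0$. For $\gamma<1$, Marchaud's formula gives
$$q(D)\eta(t)=\eta(t)+\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty\big(\eta(t)-\eta(t-y)\big)\frac{e^{-y}}{y^{1+\gamma}}\,dy>0 .$$
Both are contradictions.

**Step II: the lower bound.** Let $m=\gamma-1>0$ and $e_\gamma(t)=t_+^me^{-t}/\Gamma(\gamma)$, whose transform is $1/q$. Lemma 4.2 with $\hat g=1/\bar q$ shows that $e_\gamma\in\mathcal C$. Its maximum is at $t=m$.

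**Step III: the upper bound.** Let $\eta=\sum_jc_j\zeta(\cdot-x_j)$ with $x_j\le0$ and $\|\eta\|_\infty=1$. Then $\eta=e_\gamma*h$, where $h=\sum_jc_je_\gamma(x_j-\cdot)$ is bounded and supported in $(-\infty,0]$. On $\mathbb C\setminus(-\infty,0]$, define
$$U(z)=\frac1{\Gamma(\gamma)}\int_{-\infty}^0(z-y)^me^yh(y)\,dy=O\big((1+|z|)^m\big).$$
For $x>0$ we have $U(x)=e^x\eta(x)$. For $x<0$, splitting the integral at $y=x$ gives
$$\operatorname{Im}\big(e^{-\mathrm i\pi m}U(x+\mathrm i0)\big)=-\sin(\pi m)\,e^x\eta(x).$$

Put $s=|\sin\pi m|/\pi$ and $R=2(m+s)$. Define
$$r(z)=\sqrt{z(z-R)}\sim z,\qquad w(z)=\frac{2z-R+2r(z)}R,\qquad P(z)=U(z)\,w(z)^{-m}e^{r(z)-z}.$$
The function $P$ is analytic and bounded off $(-\infty,R]$, and real on $(R,\infty)$. Its boundary values from above satisfy the following.

- On $(0,R)$, $r$ is imaginary and $|w|=1$, so $|P|=|\eta|\le1$.
- On $(-\infty,0)$, $r<0$ and $w<-1$, so $|\operatorname{Im}P|\le\pi s$.

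For $t>R$, Cauchy's formula on the slit plane reads
$$\frac{P(t)}{r(t)}=\frac1\pi\int_{-\infty}^R\frac{\operatorname{Im}(P/r)(x+\mathrm i0)}{x-t}\,dx .$$
The same formula, with $1$ and with $\log w$ in place of $P$, gives
$$\frac{r(t)}\pi\int_0^R\frac{dx}{|r(x)|(t-x)}=1,\qquad r(t)\int_{-\infty}^0\frac{dx}{|r(x)|(t-x)}=\log w(t).$$
Hence $|P(t)|\le1+s\log w(t)\le w(t)^s$.

Write $t=R\cosh^2(v/2)$ with $v>0$, so that $w(t)=e^v$ and $r(t)=\frac R2\sinh v$. Then
$$|\eta(t)|\le w(t)^{m+s}e^{-r(t)}=e^{-(m+s)(\sinh v-v)}<1 .$$
This bound passes to the closure $\mathcal C$, so $H\le R$. ■

▶ **Example 7.2.** For $\gamma=2$ and $\ell=1$, Lemma 4.2 reduces the problem to the functions $(t-t_0)e^{-t}$ on $[0,\infty)$. When $t_0>0$, the critical point $1+t_0$ maximizes the modulus exactly if $e^{-1-t_0}\ge t_0$. So $H=1.278\ldots$ is the root of $(H-1)e^H=1$. ◀

▶ **Remark 7.3.** In the normalization $\ell^2=\epsilon^2/(\gamma-1)$ of [Gui22], the variance $2\gamma\ell^2$ of the density $\zeta$ tends to $2\epsilon^2$ as $\gamma\to\infty$. The horizon, however, grows like $2\epsilon\sqrt\gamma$. No fixed multiple of the kernel width is a safe margin for all orders. ◀

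## 8 Grids and exponential sums

We can now determine the interval left open in [Gui22, Theorem 8.8].

▶ **Corollary 8.1.** Let $\mathrm L$ be a Matérn product and $R\ge0$. For each instance, restrict $\mu$ to finite grids in $\mathbb S^2\times[x_1-R,x_M+R]$, and $\nu$ to finite grids in $\mathbb S^2\times\mathbb R/T\mathbb Z$, with nodal widths tending to zero in these sets. The discrete minima converge to $\min\mathcal J$ in every instance if and only if $R\ge H$. ◀

**Proof of Corollary 8.1:** Moving the mass of a measure to the nearest nodes does not increase its norm. By uniform continuity, it changes the samples by $o(1)$. So the discrete minima converge to the minimum of $\mathcal J$ over pairs with $\mu$ supported in $\mathbb S^2\times[x_1-R,x_M+R]$.

If $R\ge H$, this is $\min\mathcal J$ by point 1 of Theorem 4.4. If $R<H$, take the instance of point 2. The restricted minimum is attained at a pair which is not a solution, so it is strictly larger. ■

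For a single Matérn factor, a margin of $2\gamma\ell$ is thus always sufficient. When $\gamma>1$, a grid confined to the observation window gives the wrong limit for some data.

▶ **Corollary 8.2.** Let $\lambda_1,\dots,\lambda_n>0$ and $V=\operatorname{span}\{e^{-\lambda_kt}\}$, where a repeated rate contributes the usual polynomial factors. Let $H_V$ be the supremum of the points at which some nonzero $f\in V$ attains $\max_{[0,\infty)}|f|$. With $\sigma=(2\sum_k\lambda_k^{-3})^{1/3}$,
$$-9\sigma\le H_V-2\sum_k\frac1{\lambda_k}\le3\sigma .$$
If $\sigma\min_k\lambda_k\to\infty$, the middle term equals $-c_*\sigma+o(\sigma)$. ◀

**Proof of Corollary 8.2:** Take $\mathrm L=\prod_k(\mathrm{Id}-\lambda_k^{-2}\partial_t^2)$. Each $f\in V$ extends to $C_0(\mathbb R)$ with the same norm, as $f(0)e^t$ for $t<0$. Point 2 of Lemma 4.2 then gives $H_V=H$. Apply Theorems 5.3 and 6.3. ■

## 9 Conclusions & Outlook

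The forecaster's knot can be legitimate. When her temporal trend operator is a Matérn product, the farthest such knot lies at the group delay $\tau$ after the last sample, up to a correction of order $\sigma$. Neither the sphere nor the season changes this distance. We leave the following questions open.

1. Is $H<\tau$ for every Matérn product? We have proved it for a single factor, and for all products with $\max_k\ell_k/\sigma$ small enough.
2. What is the value of $c_*$? We have only its variational definition and the bounds of Lemma 6.2.
3. What is the horizon of an operator whose symbol has zeros off the imaginary axis? The group delay may then be largest at a nonzero frequency.
4. How far from the stations can the knots move on the sphere, for instance into a continent where no sea temperature is measured?
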